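\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gc}{\mathcal{G}_{\mathrm{comp}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
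\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Local Adaptivity Brings Back the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression estimator is locally adaptive if, at each query point, it is about as accurate as a local fit on the best neighbourhood of that point. Deep networks have a different strength: they exploit structure in the regression function and so avoid the curse of dimensionality. We prove that no estimator has both properties. Over compositional classes on $[0,1]^d$, and already over functions of a single coordinate, the minimax integrated risk among locally adaptive estimators has the exact order $(\log n/n)^{2\beta/(2\beta+d)}$, where $\beta$ is the ordinary H\"older exponent of the class. Recovering the dimension-free rate costs a power of $n$ in pointwise accuracy, and for functions of a few coordinates we determine the whole trade-off. These results belong to a general characterisation. An explicit functional, the \emph{hidden detail} of the regression function, bounds the risk of every locally adaptive estimator from below at every function. Conversely, a local correction makes any trained network locally adaptive at this price, up to constant rescaling of two thresholds and a logarithmic factor on the risk of the network. The price is at most logarithmic for images with one edge, polynomial for images with two, and rules out uniform consistency over networks with $O(\log n)$ weights. The curse persists if pointwise error is replaced by a local $L^p$ average with $p>2$, and disappears at $p=2$.

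\medskip
\noindent\textbf{Keywords:} Curse of dimensionality; deep neural networks; Lepski's method; local adaptivity; constrained minimax risk.
\end{abstract}

\section{Introduction}

We observe independent pairs $(X_i,Y_i)$ with
\begin{equation}\label{eq:model}
Y_i=f(X_i)+\sigma W_i,\qquad i=1,\dots,n,
\end{equation}
where $X_i\in\R^d$ has law $\mu$ and $W_i\sim N(0,1)$ is independent of $X_i$. Two families of methods estimate $f$ well, for different reasons. Local methods fit a constant or a polynomial near the query point. When the neighbourhood is chosen by Lepski's rule, their error at $x$ is governed by the regularity of $f$ at $x$, however rough $f$ is elsewhere \citep{lms1997,gn1997,kg2013}. Deep networks pool information across the domain. When $f$ is a composition of functions of few variables, their integrated risk decays with an exponent that does not involve $d$ \citep{bk2019,sh2020,kl2021}.

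\citet{bs2026} set out to combine these strengths. They train a network on the $k$ nearest neighbours of each query point and select $k$ by Lepski's rule. For local exponents $\alpha\le1$ they obtain the optimal pointwise rate up to logarithms, which is also the rate of a nearest-neighbour average. They leave it to experiment whether the network can improve on a local polynomial. They also observe that the integrated risk bounds for globally trained networks leave the pointwise error undetermined.

We show that the obstacle to a stronger result is independent of architecture and training. On the standard structured classes the two strengths exclude each other, and we determine, for an arbitrary class, how much of one must be given up for the other. The mechanism is visible in a simple example.

\subsection{Global and local fits on a striped function}\label{sec:example}

Let $\mu$ be uniform on $[0,1]^d$. A ball of radius $r$ holds about $k=nr^d$ observations, and their average has error at most of order $\tau=\sqrt{\log n/k}$ with high probability. A locally adaptive estimator must therefore return a value within $\Lambda\tau$ of zero at $x$ whenever the regression function vanishes on $B(x,r)$. Here $\Lambda$ is a constant.

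Now let $f$ depend only on the first coordinate and consist of parallel stripes at spacing $r$. The stripes have height $2\Lambda\tau$ and cover a small constant fraction of the cube, of order $\Lambda^{-2}$. They are easy to find, because each runs through the whole cube.

Take a point $x$ on a stripe, and let $g_x$ be $f$ with the stripes erased near $x$. So little has been erased that the data cannot reliably separate $f$ from $g_x$. Under $g_x$ the estimator must stay below half the stripe height at $x$, so it often does the same under $f$. The alternative $g_x$ changes with $x$, but $f$ does not. Under the single function $f$, the estimator thus misses the stripes \emph{everywhere}, and its integrated risk is at least of order $\tau^2$.

The stripes are $\beta$-H\"older as soon as $\tau$ is a small multiple of $r^\beta$. This gives
\[
\tau^2\asymp(\log n/n)^{2\beta/(2\beta+d)},
\]
the $d$-dimensional rate, for a function of one variable. With $\beta=2$ and $d=30$, the exponent $4/5$ falls to $2/17$.

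\subsubsection{The Proposed Estimator}

The example suggests that a locally adaptive estimator should follow a network only where the nearby observations support it. We train any network on half of the sample. On each ball around the query point, we use the other half to compare the network with a local polynomial. Unless the network fits significantly better, its prediction is moved into a confidence interval around the polynomial.

Two questions arise.
\begin{itemize}
\item For a given class of functions, what is the smallest integrated risk compatible with local adaptivity?
\item Does the corrected network attain it?
\end{itemize}

\subsection{Related Works}

The goal of matching an ideal local smoother goes back to \citet{dj1994}. Pointwise guarantees of this kind, built on \citet{lepski1990}, are known for kernels \citep{lms1997,kg2013} and local polynomials \citep{gn1997}. Adaptation to the pointwise H\"older exponent is also known for Bayesian wavelet and tree methods \citep{rr2021} and for local networks \citep{bs2026}. Our lower bounds apply to every estimator with such a guarantee.

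The closest earlier work is that of \citet{clz2007}, who extend the constrained risk inequality of \citet{bl1996} to compare integrated and pointwise risk over one univariate Besov ball. There, conceding a logarithm in the pointwise risk removes the conflict. Our two-point step is of the same type as theirs. We apply it at all query points at once, against a different local alternative for each, and the resulting conflict survives any concession of size $n^{o(1)}$. \citet{acf2014} show by maxiset calculations that particular hyperbolic wavelet rules which pool coefficients are exposed to the curse of dimensionality.

Pointwise estimation under structural assumptions is studied by \citet{gl2008}, \citet{jlt2009} and \citet{ls2014}. In those works the structure is assumed on a fixed region and the loss is pointwise or uniform. It is known, in particular, that the sup-norm rate over a composite class can depend on $d$ \citep{jlt2009}. Our phenomenon is different: it occurs for functions of one known coordinate, over which all the usual minimax rates are one-dimensional. Sup-norm bounds for suitably constrained or regularised networks are given by \citet{imaizumi2023}, \citet{sz2024} and \citet{peng2026}. They concern global smoothness classes and do not ask for ideal local adaptation.

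Our correction borrows the use of confidence intervals across scales from \citet{gn1997}. Local truncation of a pre-trained predictor appears in \citet{lz2026}. The top-down replacement scheme in Section~\ref{sec:average} follows \citet{dh2024}.

\subsection{Our Contributions}

\begin{table}[ht]
\centering
\caption{Minimax integrated squared error, with logarithms omitted. The middle column is known. The last column is proved in Section~\ref{sec:classes}.}
\label{tab:rates}
\small
\begin{tabular}{lll}
\toprule
class & all estimators & locally adaptive estimators\\
\midrule
compositions & $\max_i n^{-2\beta_i^*/(2\beta_i^*+t_i)}$ & $\max_i n^{-2\beta_i^*/(2\beta_i^*+d)}$\\
functions of $t$ coordinates & $n^{-2\beta/(2\beta+t)}$ & $n^{-2\beta/(2\beta+d)}$\\
networks with $O(\log n)$ weights & $n^{-1}$ & $1$\\
single index, $d^*$-dimensional design & at most $n^{-2\beta/(2\beta+1)}$ & $n^{-2\beta/(2\beta+d^*)}$\\
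images with one edge & $n^{-2\beta/(2\beta+d)}+n^{-\gamma/(\gamma+d-1)}$ & unchanged\\
images with two edges & $n^{-2\beta/(2\beta+d)}+n^{-\gamma/(\gamma+d-1)}$ & $n^{-2\beta/(2\beta+d)}+n^{-1/d}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{enumerate}
\item We characterise the price of local adaptivity for every bounded class of functions, under a doubling-type condition on the design (Section~\ref{sec:general}). Both bounds hold function by function, and the correction does not depend on the class.
\item We evaluate the price on the classes of Table~\ref{tab:rates}. In particular, every estimator with a dimension-free rate on functions of a few coordinates, and hence every network with that rate, is worse than a local average by a power of $n$ at some point of some smooth function.
\item We identify $p=2$ as the largest exponent for which a local $L^p$ guarantee is compatible with dimension-free rates (Section~\ref{sec:average}).
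\end{enumerate}

The lower bounds are information-theoretic. In the upper bounds, the training of the initial network is taken as given. Proofs are in the appendices.

\section{The Locally Corrected Estimator}\label{sec:estimator}

Let $\sigma>0$ and $n\ge16$, and let $\mu$ have compact support $M$. We write $B(x,r)$ for the closed Euclidean ball intersected with $M$, and $\cP_m$ for the polynomials of degree at most $m$. Put
\[
\|h\|_S^2=\int_S h^2\,d\mu,\qquad \|h\|=\|h\|_M,\qquad \eps=\frac{\log n}{n}.
\]
Functions are Borel, and estimators are jointly measurable in the data and the query point.

\begin{assumption}[Design]\label{ass:design}
There is $\kappa\ge1$ such that, for all $x\in M$, $r>0$ and $P\in\cP_m$,
\[
\mu(B(x,2r))\sup_{B(x,2r)}P^2\le\kappa\,\|P\|_{B(x,r)}^2 .
\]
\end{assumption}

For $m=0$ this says that $\mu$ is doubling, which covers the manifold designs of \citet{bs2026}. For a density on $[0,1]^d$ bounded above and below it holds for every $m$, by scaling and the equivalence of norms on $\cP_m$. We keep the assumption throughout and set $F=\sqrt\kappa$. Local polynomial projections of a function bounded by $1$ are then bounded by $F$.

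Fix a set $\cR$ of $J$ radii, $1\le J\le n$. Unless stated otherwise, $\cR=\{2^{-j}:0\le j\le\log_2n\}$. The bias and the stochastic scale of a local fit are
\[
b_r(f,x)=\min_{P\in\cP_m}\sup_{B(x,r)}|f-P|,
\qquad
\tau_r(x)=\Big(\frac{\eps}{\mu(B(x,r))}\Big)^{1/2}.
\]

\begin{definition}[Local adaptivity]\label{def:adaptive}
An estimator $\hat f$ is \emph{$(\Lambda,\eta)$-adaptive} if, for all $x\in M$, $r\in\cR$ and $\|f\|_\infty\le F$,
\begin{equation}\label{eq:adaptive}
b_r(f,x)\le\tau_r(x)
\quad\Longrightarrow\quad
\P_f\big(|\hat f(x)-f(x)|>\Lambda\tau_r(x)\big)\le\eta .
\end{equation}
\end{definition}

This is the classical guarantee of Lepski's method. By Chebyshev's inequality, an estimator satisfying $\E_f|\hat f(x)-f(x)|^2\le\Lambda^2\min_r\{b_r(f,x)^2+\tau_r(x)^2\}$ is $(6\Lambda,1/16)$-adaptive. With $m=0$, the definition only asks $\hat f$ to compete with local averages. The guarantee of \citet{bs2026} is weaker, since it replaces $b_r$ by a H\"older bound; we treat that version in Section~\ref{sec:exponent}.

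To construct the estimator, let $\tilde f$ be any estimator computed from the first $\lfloor n/2\rfloor$ observations and clipped to $[-F,F]$. We call it the \emph{pilot}. It may be a globally or a locally trained network. For $S\subset M$, let $k_S$ be the number of the remaining $N=\lceil n/2\rceil$ covariates that fall in $S$. Let $\RSS_S(h)$ be the sum of $(Y_i-h(X_i))^2$ over those observations, and let $\hat P_S$ minimise $\RSS_S$ over $\cP_m$, with ties resolved by the smallest coefficient norm.

Given constants $A$ and $\Lambda$, the prediction at $x$ is computed as follows. Start from $z=\tilde f(x)$, and visit the balls $S=B(x,r)$, $r\in\cR$, from the largest to the smallest. Call $r$ \emph{accepted} if $k_S\ge1$ and
\begin{equation}\label{eq:test}
\RSS_S(\hat P_S)\le\RSS_S(\tilde f)+A\log n .
\end{equation}
At each accepted radius, replace $z$ by the nearest point of
\begin{equation}\label{eq:interval}
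I_r=[p_r-w_r,\;p_r+w_r],\qquad w_r=\frac\Lambda4\sqrt{\frac{\log n}{k_S}},
\end{equation}
where $p_r$ is $\hat P_S(x)$ clipped to $[-F,F]$. The final value of $z$ is $\hat f_{\mathrm{cor}}(x)$, and it lies in $[-F,F]$. Each query needs $J$ polynomial fits and no retraining.

\section{Rate Optimal Results: Arbitrary Classes}\label{sec:general}

\subsection{Hidden detail}

Let $\Pi_{x,r}f$ be the orthogonal projection of $f$ onto $\cP_m$ in $L^2(B(x,r),\mu)$. Assumption~\ref{ass:design} determines it at every point of $B(x,r)$. We measure the residual by its energy on the ball and by its size at the centre:
\[
E_r(x)=\|f-\Pi_{x,r}f\|_{B(x,r)}^2,\qquad D_r(x)=|f(x)-(\Pi_{x,r}f)(x)| .
\]

\begin{definition}[Hidden detail]
Given $a,\lambda>0$, a radius $r\in\cR$ is \emph{hiding} at $x$ if
\[
E_r(x)\le a\eps\qquad\text{and}\qquad D_r(x)>\lambda\tau_r(x).
\]
The \emph{hidden detail} $H_{a,\lambda}f(x)$ is the largest $D_r(x)$ over the hiding radii, and is zero if there are none.
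\end{definition}

The first condition says that the observations in the ball cannot reliably distinguish $f$ from a polynomial. The second says that $f(x)$ is nevertheless outside the range that \eqref{eq:adaptive} allows for that polynomial.

\subsection{A lower bound at every function}

For $\eta\le1/16$, write $a_\eta=\sigma^2\log(1/\eta)/(2\log n)$. Thus $a_{1/n}=\sigma^2/2$.

\begin{theorem}[Hidden detail is always lost]\label{thm:lower}
Let $\hat f$ be $(\Lambda,\eta)$-adaptive with $0<\eta\le1/16$. For every $f$ with $\|f\|_\infty\le1$ and every $x\in M$,
\[
\E_f|\hat f(x)-f(x)|^2\ge\tfrac18\,\big(H_{a_\eta,2\Lambda}f(x)\big)^2 .
\]
\end{theorem}

The statement contains no supremum over $f$, so it can be integrated in $x$. It applies even to an estimator designed with one particular $f$ in mind.

\subsection{Oracle inequality}

For the converse we must control balls that are accepted only because the pilot is poor on them. The next lemma charges the resulting errors to the integrated error of the pilot. It needs no regularity of $f$.

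\begin{lemma}[From balls to their centres]\label{lem:cover}
Let $f$ be bounded, $r>0$, and $\nu$ a finite measure on $M$. Then
\[
\int_{\{x:\,E_r(x)\le\nu(B(x,r))\}}D_r^2\,d\mu\le10\kappa^5\,\nu(M).
\]
\end{lemma}

\begin{theorem}[Oracle inequality for the corrected estimator]\label{thm:upper}
There are constants $A$, $a_1$ and $\Lambda_0$, depending only on $\kappa$ and $\sigma$, with the following property. For every pilot and every $\Lambda\ge\Lambda_0$, the estimator $\hat f_{\mathrm{cor}}$ is $(\Lambda,n^{-2})$-adaptive, and for all $\|f\|_\infty\le F$,
\[
\E_f\|\hat f_{\mathrm{cor}}-f\|^2
\le\|H_{a_1,\Lambda/16}f\|^2+61\kappa^5J\,\E_f\|\tilde f-f\|^2+\frac{4\kappa}{n^2}.
\]
\end{theorem}

The pointwise guarantee holds however poor the pilot is. Apart from the factor $61\kappa^5J$ and the negligible last term, the only cost in integrated risk is hidden detail.

\subsection{The locally adaptive minimax risk}

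For a class $\cG$, let $R_n(\cG)=\inf_{\hat f}\sup_{f\in\cG}\E_f\|\hat f-f\|^2$. Let $R_n(\cG;\Lambda)$ be the same quantity with the infimum restricted to $(\Lambda,1/n)$-adaptive estimators. Integrating Theorem~\ref{thm:lower}, and applying Theorem~\ref{thm:upper} to nearly minimax pilots, gives the following.

\begin{corollary}[The price of local adaptivity]\label{cor:main}
For every class $\cG$ of functions bounded by $1$ and every $\Lambda\ge\Lambda_0$,
\begin{align*}
R_n(\cG;\Lambda)&\ge\max\Big\{R_n(\cG),\ \tfrac18\sup_{f\in\cG}\|H_{\sigma^2/2,\,2\Lambda}f\|^2\Big\},\\
R_n(\cG;\Lambda)&\le61\kappa^5J\,R_{\lfloor n/2\rfloor}(\cG)+\sup_{f\in\cG}\|H_{a_1,\Lambda/16}f\|^2+\frac{4\kappa}{n^2}.
\end{align*}
\end{corollary}

The constrained problem thus separates into the ordinary minimax problem and a deterministic calculation. The two bounds differ in the factor $J=O(\log n)$ and in the constants inside $H$. In all the examples below, those constants do not affect the order.

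\section{The price on neural network classes}\label{sec:classes}

From now on $n$ is sufficiently large, $m\ge0$ is fixed, and $\mu$ is uniform on $[0,1]^d$ except in Section~\ref{sec:intrinsic}. Implicit constants may depend on $d$, $m$, $\sigma$, the design and the parameters of the class. They depend on $\Lambda$ only when $\Lambda$ is said to be fixed. The threshold $\Lambda_1$ is a sufficiently large constant of the same kind.

The $\beta$-H\"older norm is the sum of the sup-norms of the derivatives of order at most $\ell=\lceil\beta\rceil-1$ and the $(\beta-\ell)$-H\"older seminorms of those of order $\ell$. We write $\cC_t^\beta$ for the functions of norm at most $1$ that depend only on the first $t$ coordinates.

\subsection{Compositions}

Let $\Gc$ be the class of \citet{sh2020}, restricted to functions bounded by $1$. Its members are $f=g_q\circ\dots\circ g_0$, where $g_0$ is defined on $[0,1]^d$ and $g_i$ takes values in a cube within $[-K,K]^{d_{i+1}}$ on which $g_{i+1}$ is defined. Each component of $g_i$ depends on at most $t_i$ variables and has $\beta_i$-H\"older norm at most $K$. We assume $K\ge2$ and $1\le t_i<d$. Put
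\[
\beta_i^*=\beta_i\prod_{l>i}\min\{\beta_l,1\},\qquad
\beta_*=\min_i\beta_i^*,\qquad
\phi_n=\max_i n^{-2\beta_i^*/(2\beta_i^*+t_i)} .
\]
Least squares over sparse ReLU networks gives
\begin{equation}\label{eq:sh}
R_n(\Gc)\lesssim\phi_n\log^3n
\end{equation}
\citep[Theorem~1]{sh2020}. The number $\beta_*$ is the H\"older exponent that $f$ has as an unstructured function of $d$ variables.

\begin{theorem}[The curse returns]\label{thm:comp}
For every fixed $\Lambda\ge\Lambda_1$,
\[
R_n(\Gc;\Lambda)\asymp\Big(\frac{\log n}{n}\Big)^{2\beta_*/(2\beta_*+d)} .
\]
Moreover, every $(\Lambda_n,1/16)$-adaptive estimator with $\Lambda_n=n^{o(1)}$ has maximal risk at least $n^{-2\beta_*/(2\beta_*+d)-o(1)}$ on $\Gc$.
\end{theorem}

The dimensions $t_i$ have disappeared from the rate. A locally adaptive estimator gains nothing in the exponent from compositional structure, and in this sense no local network can improve on local polynomials over $\Gc$.

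\subsection{A single H\"older exponent}\label{sec:exponent}

One might hope to escape by asking for the optimal pointwise rate at just one known exponent $\alpha>0$. Let $\cC^\alpha(x)$ consist of the functions $g$ bounded by $1$ such that $|g(y)-P(y)|\le\|y-x\|^\alpha$ for all $y$, for some polynomial $P$ of degree less than $\alpha$. Consider the requirement
\begin{equation}\label{eq:alpha}
\P_g\big(|\hat f(x)-g(x)|>\Lambda\eps^{\alpha/(2\alpha+d)}\big)\le\eta
\qquad\text{for all $x$ and all }g\in\cC^\alpha(x).
\end{equation}
Let $R_n^\alpha(\cG;\Lambda)$ be the minimax risk under this constraint with $\eta=1/n$.

\begin{theorem}[A jump at $\alpha=\beta_*$]\label{thm:alpha}
Put $\pi_n=\eps^{2\alpha/(2\alpha+d)}$ if $\alpha>\beta_*$, and $\pi_n=0$ if $\alpha\le\beta_*$. For every fixed $\Lambda\ge\Lambda_1$,
\[
R_n(\Gc)+\pi_n\lesssim R_n^\alpha(\Gc;\Lambda)\lesssim R_{\lfloor n/2\rfloor}(\Gc)+\pi_n ,
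\]
where $\Lambda_1$ and the constants may depend on $\alpha$. If \eqref{eq:alpha} holds with $\eta=1/16$ and $\Lambda=n^{o(1)}$, the maximal risk on $\Gc$ is still at least $\pi_nn^{-o(1)}$.
\end{theorem}

Pointwise optimality is free up to the smoothness that the class has anyway. Asking for slightly more costs almost the whole curse. The guarantee in \citet[Theorem~4.11]{bs2026} has the form \eqref{eq:alpha} for every $\alpha\le1$, with polylogarithmic $\Lambda$. When $\beta_*<1$, letting $\alpha\downarrow\beta_*$ shows that any estimator with that guarantee on the cube has maximal risk at least $n^{-2\beta_*/(2\beta_*+d)-o(1)}$.

\subsection{The trade-off curve}

We next let $\Lambda$ grow with $n$, and ask how much pointwise accuracy buys back the dimension-free rate.

\begin{theorem}[Pointwise accuracy against integrated risk]\label{thm:curve}
Let $1\le t<d$, and put
\[
\rho_n(\Lambda)=\eps^{\frac{2\beta}{2\beta+d}}\,\Lambda^{-\frac{2d(2\beta+t)}{t(2\beta+d)}},
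\qquad
\xi_*=\frac{\beta t(d-t)}{d(2\beta+t)^2}.
\]
\begin{enumerate}
\item[(i)] Uniformly in $\Lambda\ge\Lambda_1$,
\[
n^{-\frac{2\beta}{2\beta+t}}+\rho_n(\Lambda)\lesssim R_n(\cC_t^\beta;\Lambda)\lesssim n^{-\frac{2\beta}{2\beta+t}}\log n+\rho_n(\Lambda).
\]
\item[(ii)] Suppose $\hat f$ has maximal risk $n^{-2\beta/(2\beta+t)+o(1)}$ on $\cC_t^\beta$, and let $0<\xi<\xi_*$. For large $n$ there are $g\in\cC_d^\beta$, a point $x$ and a radius $r\in\cR$ such that $g=0$ on $B(x,r)$, and yet
\[
\P_g\big(|\hat f(x)|>n^\xi\tau_r(x)\big)>1/16 .
\]
\end{enumerate}
\end{theorem}

Part (ii) settles the pointwise question for every globally trained network with the dimension-free rate. Such a network must sometimes predict a feature that is absent, with an error polynomially larger than that of a plain local average.

\subsection{Small networks}

The conflict is strongest for deep networks of small size, and it occurs even when $d=1$. Let $\cN_n$ consist of the functions bounded by $1$ that are computed by ReLU networks with $\lceil3\log_2n\rceil+1$ hidden layers of width six and all parameters in $[-1,1]$. Least squares gives $R_{\lfloor n/2\rfloor}(\cN_n)\lesssim(\log n)^3/n$ \citep[Theorem~2]{sh2020}.

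\begin{theorem}[Small networks]\label{thm:small}
\leavevmode
\begin{enumerate}
\item[(i)] Uniformly in $\Lambda_0\le\Lambda\le\sqrt n/\log^2n$, we have $R_n(\cN_n;\Lambda)\asymp\Lambda^{-2}$.
\item[(ii)] Let $\alpha,s>0$, and suppose $\hat f$ has maximal risk at most $(\log n)^s/n$ on $\cN_n$. There is $c>0$ such that, for large $n$, some $x$ and $g\in\cC^\alpha(x)$ satisfy
\[
\P_g\big(|\hat f(x)-g(x)|>c(\log n)^{-\alpha s/d}\big)>1/16 .
\]
\end{enumerate}
\end{theorem}

For fixed $\Lambda$, no locally adaptive estimator is uniformly consistent on $\cN_n$. In the other direction, a procedure that learns small networks at the nearly parametric rate has no polynomial pointwise rate over the classes $\cC^\alpha(x)$.

\subsection{Intrinsic dimension}\label{sec:intrinsic}

Local methods do benefit from a low-dimensional design. The next result shows that they gain nothing further from a single-index structure. Let $\mathcal S^\beta$ consist of the functions $y\mapsto g(u^\top y)$, where $\|u\|=1$ and $g:\R\to\R$ has $\beta$-H\"older norm at most $1$.

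\begin{theorem}[Only the dimension of the design counts]\label{thm:intrinsic}
Let $d\ge2$ and $d^*\ge1$, and suppose that $\mu(B(x,r))\asymp r^{d^*}$ for $x\in M$ and $r\le1$. Let Assumption~\ref{ass:design} hold with $m\ge\lceil\beta\rceil-1$. For every fixed $\Lambda\ge\Lambda_0$,
\[
R_n(\mathcal S^\beta;\Lambda)\asymp\eps^{2\beta/(2\beta+d^*)} .
\]
\end{theorem}

\subsection{When can a network help?}

There are also classes on which the advantage of networks survives. Let $d\ge2$ and $\gamma\ge1$, and write $y=(y',y_d)$. An \emph{edge} is a function $\varphi:[0,1]^{d-1}\to[1/4,3/4]$ with $\gamma$-H\"older norm at most $1$. The classes $\cE_1$ and $\cE_2$ consist of the functions $f_1\mathbf 1_\Omega+f_2\mathbf 1_{\Omega^c}$ with $f_1,f_2\in\cC_d^\beta$, where respectively
\[
\Omega=\{y_d\le\varphi(y')\}\qquad\text{and}\qquad\Omega=\{\varphi_1(y')\le y_d\le\varphi_2(y')\}.
\]
Up to logarithms, such classes have minimax risk $n^{-2\beta/(2\beta+d)}+n^{-\gamma/(\gamma+d-1)}$, which networks attain \citep{kt1993,if2019}.

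\begin{theorem}[One edge and two edges]\label{thm:edges}
For every fixed $\Lambda\ge\Lambda_1$,
\begin{gather*}
R_n(\cE_1)\le R_n(\cE_1;\Lambda)\lesssim R_{\lfloor n/2\rfloor}(\cE_1)\log n,\\
R_n(\cE_2)+\eps^{1/d}\lesssim R_n(\cE_2;\Lambda)\lesssim R_{\lfloor n/2\rfloor}(\cE_2)\log n+\eps^{1/d}.
\end{gather*}
\end{theorem}

With one edge, the corrected network is both locally adaptive and nearly minimax. Two edges can enclose a thin sheet, which is hidden, and then smoothness of the edges beyond $\gamma=1$ no longer improves the exponent.

\section{How far must the guarantee be weakened?}\label{sec:average}

The stripes occupy a small part of each ball, so averaging the error over the ball might remove the conflict. Call $\hat f$ \emph{$\Lambda$-adaptive in $L^p$} if, for all $x$, $r\in\cR$ and $\|f\|_\infty\le F$ with $b_{2r}(f,x)\le\tau_r(x)$,
\[
\P_f\bigg(\frac1{\mu(B(x,r))}\int_{B(x,r)}|\hat f-f|^p\,d\mu>\big(\Lambda\tau_r(x)\big)^p\bigg)\le\frac1n .
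\]

\begin{theorem}[The threshold is $p=2$]\label{thm:average}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $2<p<\infty$ and $\Lambda\ge1$. Every estimator that is $\Lambda$-adaptive in $L^p$ has maximal risk at least $c\,\eps^{2\beta_*/(2\beta_*+d)}$ on $\Gc$, with $c>0$ independent of $n$.
\item[(ii)] From any pilot $\tilde f$ one can construct an estimator $\hat f$ that is $\Lambda_1$-adaptive in $L^2$ and satisfies
\[
\E_f\|\hat f-f\|^2\le3\,\E_f\|\tilde f-f\|^2+8\kappa n^{-2}\qquad\text{for all }\|f\|_\infty\le F .
\]
\end{enumerate}
\end{theorem}

The two corrections differ in where they place the burden of proof. In \eqref{eq:test}, the polynomial constrains the prediction unless the network is significantly better. In part (ii), the network is kept unless the polynomial is significantly better. The second rule preserves every integrated risk bound of the pilot up to a constant, but it controls the local error only in mean square.

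\appendix

\section{Proofs for Section~\ref{sec:general}}

By Assumption~\ref{ass:design}, every ball $S=B(x,r)$ satisfies
\begin{equation}\label{eq:sup}
\mu(S)\sup_SP^2\le\kappa\|P\|_S^2\qquad(P\in\cP_m).
\end{equation}
Hence $\sup_S|\Pi_{x,r}f|\le\sqrt\kappa\,\sup_S|f|$. Applying this to $f-P$, where $P$ attains $b_r(f,x)$, gives the first inequality in
\begin{equation}\label{eq:bias}
D_r(x)\le(1+\sqrt\kappa)\,b_r(f,x),\qquad E_r(x)\le\mu(S)\,b_r(f,x)^2 .
\end{equation}
The second holds because the projection minimises the $L^2$ distance.

\begin{lemma}[Two-point step]\label{lem:two}
Let $0<\eta\le1/16$ and $\|f-g\|^2\le a_\eta\eps$. If an event $\mathcal A$ has $\P_g(\mathcal A)\le\eta$, then $\P_f(\mathcal A)\le1/2$.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence of $\P_f$ from $\P_g$ is $n\|f-g\|^2/(2\sigma^2)\le\frac14\log(1/\eta)$. By data processing, it is at least $\P_f(\mathcal A)\log(1/\eta)-\log2$. Since $\log2\le\frac14\log(1/\eta)$, the claim follows.
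\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r$ be a hiding radius at $x$ for $(a_\eta,2\Lambda)$. Define $g=\Pi_{x,r}f$ on $B(x,r)$ and $g=f$ elsewhere. Then $\|g\|_\infty\le F$, $b_r(g,x)=0$ and $\|f-g\|^2=E_r(x)\le a_\eta\eps$. By \eqref{eq:adaptive} and Lemma~\ref{lem:two}, the event $|\hat f(x)-g(x)|\le\Lambda\tau_r(x)$ has $\P_f$-probability at least $1/2$. On this event,
\[
|\hat f(x)-f(x)|\ge D_r(x)-\Lambda\tau_r(x)\ge D_r(x)/2 .
\]
Thus the risk at $x$ is at least $D_r(x)^2/8$. Maximise over the hiding radii.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $G$ be the domain of integration. Choose a maximal set of points $x_i\in G$ with pairwise distances exceeding $r/2$. It is finite, and the sets $G_i=G\cap B(x_i,r/2)$ cover $G$. Put $P_i=\Pi_{x_i,r}f$ and $\nu_i=\nu(B(x_i,3r/2))$.

Let $x\in G_i$ and $Q_x=\Pi_{x,r}f-P_i$. The ball $B(x,r/2)$ lies in both $B(x,r)$ and $B(x_i,r)$, and these two balls lie in $B(x_i,3r/2)$. Assumption~\ref{ass:design} gives
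\[
\mu(B(x,r))\,Q_x(x)^2\le\kappa\|Q_x\|_{B(x,r/2)}^2\le2\kappa\{E_r(x)+E_r(x_i)\}\le4\kappa\nu_i .
\]
Since $G_i\subset B(x,r)$, we have $\mu(G_i)Q_x(x)^2\le4\kappa\nu_i$ for every $x\in G_i$. Therefore
\[
\int_{G_i}D_r^2\,d\mu\le2\|f-P_i\|_{G_i}^2+2\int_{G_i}Q_x(x)^2\,d\mu(x)\le2\nu_i+8\kappa\nu_i\le10\kappa\nu_i .
\]

It remains to bound the overlap. If $y\in B(x_i,3r/2)$, then $B(x_i,r/4)\subset B(y,2r)\subset B(x_i,4r)$. Four applications of doubling give $\mu(B(x_i,r/4))\ge\kappa^{-4}\mu(B(y,2r))$. The balls $B(x_i,r/4)$ are disjoint, so each $y\in M$ belongs to at most $\kappa^4$ of the balls $B(x_i,3r/2)$. Hence $\sum_i\nu_i\le\kappa^4\nu(M)$.
\end{proof}

The stochastic estimates are collected in one lemma. Write $e=\tilde f-f$ and
\[
\cL_S(h)=\{\RSS_S(h)-\RSS_S(f)\}/N,\qquad \|h\|_{N,S}^2=\frac1N\sum_{X_i\in S}h(X_i)^2,
\]
where the sum runs over the second half of the sample. The normal equations give
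\begin{equation}\label{eq:pyth}
\cL_S(P)-\cL_S(\hat P_S)=\|P-\hat P_S\|_{N,S}^2\qquad(P\in\cP_m).
\end{equation}

\begin{lemma}[Concentration on one set]\label{lem:conc}
Let $\|f\|_\infty\le F$, and let $S$ be a set of positive mass satisfying \eqref{eq:sup}. Let $P^*$ be the projection of $f$ onto $\cP_m$ in $L^2(S,\mu)$, and put $E=\|f-P^*\|_S^2$. There is $C_0=C_0(\kappa,\sigma)\ge1$ such that, conditionally on the pilot, the following holds with probability at least $1-n^{-3}$. We have $k_S\le2n\mu(S)+C_0\log n$, and if $n\mu(S)\ge C_0\log n$, then also
\begin{gather}
\tfrac12\|P\|_S^2\le\|P\|_{N,S}^2\le2\|P\|_S^2\quad(P\in\cP_m),\label{eq:gram}\\
\|\hat P_S-P^*\|_S^2\le C_0\eps,\label{eq:ls}\\
\big|\cL_S(\tilde f)-\|e\|_S^2\big|\le\tfrac12\|e\|_S^2+C_0\eps,
\qquad
\big|\cL_S(\hat P_S)-E\big|\le\tfrac12E+C_0\eps.\label{eq:loss}
\end{gather}
\end{lemma}

\begin{proof}
Constants here depend only on $\kappa$ and $\sigma$. Put $u=\log(10\kappa n^3)\lesssim\log n$. We use Bernstein's inequality \citep[Theorem~2.10]{blm2013}: if i.i.d.\ variables satisfy $\E|Z|^j\le\frac12j!\,Vc^{j-2}$ for all $j\ge2$, then the average of $N$ of them is within $\sqrt{2Vu/N}+cu/N$ of its mean, except with probability $2e^{-u}$. Applied to $\mathbf 1_S(X_i)$, it gives the bound on $k_S$. Assume from now on that $n\mu(S)\ge C_0\log n$.

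Let $\phi=(\phi_1,\dots,\phi_D)$ be an orthonormal basis of $\cP_m$ in $L^2(S,\mu)$, extended by zero outside $S$. By \eqref{eq:sup}, $\sum_j\phi_j^2\le\kappa/\mu(S)$, and integration gives $D\le\kappa$. The matrices $\phi(X_i)\phi(X_i)^\top$ are positive semidefinite, with mean the identity and norm at most $\kappa/\mu(S)$. By the matrix Chernoff inequality \citep[Theorem~1.1]{tropp2012}, their average $\Gamma$ has spectrum in $[1/2,2]$, except with probability $2D\exp\{-N\mu(S)/(8\kappa)\}$. This is at most $2\kappa e^{-u}$ for large $C_0$, and \eqref{eq:gram} follows.

The coefficient vector of $\hat P_S-P^*$ is $\Gamma^{-1}\bar Z$, where $\bar Z_j$ is the average of $\phi_j(X_i)\{Y_i-P^*(X_i)\}$. These variables are centred. Since $|f-P^*|\le F+\kappa$ on $S$, they satisfy the moment condition with $V\lesssim1$ and $c\lesssim\mu(S)^{-1/2}$. As $\mu(S)\ge\eps$, we get $|\bar Z_j|\lesssim\sqrt\eps$ for all $j$, except with probability $2\kappa e^{-u}$. This proves \eqref{eq:ls}.

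Finally, let $h\in\{\tilde f,P^*\}$ and $\delta=(h-f)\mathbf 1_S$. Then $\cL_S(h)$ is the average of $\delta(X_i)^2-2\sigma W_i\delta(X_i)$. These variables have mean $\|\delta\|^2$ and satisfy the moment condition with $V\lesssim\|\delta\|^2$ and $c\lesssim1$. Hence
\[
\big|\cL_S(h)-\|\delta\|^2\big|\le C(\|\delta\|\sqrt\eps+\eps)\le\tfrac12\|\delta\|^2+C'\eps .
\]
By \eqref{eq:pyth} and the preceding two steps, $0\le\cL_S(P^*)-\cL_S(\hat P_S)\lesssim\eps$. This proves \eqref{eq:loss}. The total failure probability is at most $(6+4\kappa)e^{-u}\le n^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $A=2C_0+2$, $a_1=8(C_0+A)$ and $\Lambda_0=32\sqrt{\kappa C_0}$. Fix $x$, and let $\mathcal A_x$ be the event that the conclusions of Lemma~\ref{lem:conc} hold for every $B(x,r)$, $r\in\cR$. Its probability is at least $1-n^{-2}$. We work on $\mathcal A_x$ and drop $x$ from the notation where possible.

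\emph{Step 1: the intervals.} Call $r$ \emph{large} if $n\mu(B(x,r))\ge C_0\log n$, and \emph{small} otherwise. For small $r$ we have $k_S\le3C_0\log n$. If such a radius is accepted, then $w_r\ge\Lambda/(4\sqrt{3C_0})\ge2F$, so $I_r\supset[-F,F]$. Small radii therefore never change $z$.

For large $r$, \eqref{eq:gram} with $P=1$ gives $n\mu(S)/4\le k_S\le2n\mu(S)$, so that
\[
\Lambda\tau_r/8\le w_r\le\Lambda\tau_r/2 .
\]
By \eqref{eq:sup} and \eqref{eq:ls}, $|\hat P_S(x)-(\Pi_{x,r}f)(x)|\le\sqrt{\kappa C_0}\,\tau_r\le\Lambda\tau_r/16$. Clipping does not increase the distance to $f(x)$. Hence
\begin{equation}\label{eq:dist}
\dist(f(x),I_r)\le(D_r-\Lambda\tau_r/16)_+ .
\end{equation}
We also use that the nearest point $z'$ to $z$ in a closed interval $I$ satisfies
\begin{equation}\label{eq:proj}
|z'-y|\le\max\{|z-y|,\dist(y,I)\}\qquad(y\in\R).
\end{equation}
For example, if $z$ lies to the left of $I$, then $|z'-y|$ equals $\dist(y,I)$ for $y<z'$ and is at most $|z-y|$ for $y\ge z'$.

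\emph{Step 2: local adaptivity.} Suppose $b_r\le\tau_r$. If $r$ is small, then $\tau_r>C_0^{-1/2}$ and the error is at most $2F\le\Lambda\tau_r$. Let $r$ be large. By \eqref{eq:bias}, $E_r\le\eps$, so \eqref{eq:loss} gives
\[
\RSS_S(\hat P_S)-\RSS_S(\tilde f)\le N(3/2+2C_0)\eps\le A\log n .
\]
Thus $r$ is accepted. For $r'\le r$ we have $b_{r'}\le b_r\le\tau_r\le\tau_{r'}$, and therefore $D_{r'}\le2\sqrt\kappa\,\tau_{r'}\le\Lambda\tau_{r'}/16$. By \eqref{eq:dist}, $f(x)\in I_{r'}$ for every large $r'\le r$. After the step at $r$, the error is at most $2w_r\le\Lambda\tau_r$. By \eqref{eq:proj}, later steps do not increase it.

\emph{Step 3: integrated risk.} Let $r$ be any large accepted radius. By \eqref{eq:test}, \eqref{eq:loss} and $N\ge n/2$,
\[
\tfrac12E_r-C_0\eps\le\tfrac32\|e\|_{B(x,r)}^2+C_0\eps+2A\eps .
\]
So either $E_r\le a_1\eps$ or $E_r\le6\|e\|_{B(x,r)}^2$. In the first case, the right-hand side of \eqref{eq:dist} is at most $H_{a_1,\Lambda/16}f(x)$. In the second, we bound it by $D_r$. Iterating \eqref{eq:proj}, and bounding the error by $2F$ outside $\mathcal A_x$, we obtain
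\[
|\hat f_{\mathrm{cor}}(x)-f(x)|^2\le e(x)^2+\big(H_{a_1,\Lambda/16}f(x)\big)^2
+\sum_{r\in\cR}D_r(x)^2\,\mathbf 1\{E_r(x)\le6\|e\|_{B(x,r)}^2\}+4\kappa\mathbf 1_{\mathcal A_x^c}.
\]
By Lemma~\ref{lem:cover} with $d\nu=6e^2d\mu$, each term of the sum has integral at most $60\kappa^5\|e\|^2$. Integrating in $x$ and taking expectations completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:classes}}

For the uniform design and $r\le1$, we have $\mu(B(x,r))\asymp r^d$ and $\tau_r(x)^2\asymp\eps r^{-d}$, uniformly in $x$. We use the classical rate $R_n(\cC_t^\beta)\asymp n^{-2\beta/(2\beta+t)}$ \citep{stone1982}.

\subsection{Striped functions}

A \emph{profile} is a continuous function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Fix a smooth profile $\chi$. For $0<v\le1$, $0<r\le1$ and $0<h\le r/4$, define
\begin{equation}\label{eq:stripes}
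f(y)=v\prod_{j=1}^t\psi\Big(\frac{\dist(y_j,r\Z)}{h}\Big),
\qquad
g_x(y)=f(y)\Big\{1-\chi\Big(\frac{\|y-x\|}{2r}\Big)\Big\},
\end{equation}
and put $\theta=(h/r)^t$. The function $g_x$ vanishes on $B(x,r)$ and equals $f$ outside $B(x,2r)$.

If $\psi$ is smooth, the derivatives of order $j$ of $f$ and $g_x$ are bounded by $C_jvh^{-j}$. Their $\beta$-H\"older norms are then at most $Cvh^{-\beta}$. So, for a small constant $c_0$,
\begin{equation}\label{eq:member}
v\le c_0h^\beta\quad\Longrightarrow\quad f\in\cC_t^\beta\ \text{ and }\ g_x\in\cC_d^\beta\ \text{ for all }x.
\end{equation}

\begin{lemma}[Missed stripes]\label{lem:stripes}
Let $0<\eta\le1/16$ and
\begin{equation}\label{eq:budget}
8^dv^2\theta r^d\le a_\eta\eps .
\end{equation}
If $\P_{g_x}(|\hat f(x)|>v/2)\le\eta$ for every $x$, then $\E_f\|\hat f-f\|^2\ge2^{-d-3}v^2\theta$.
\end{lemma}

\begin{proof}
In an interval of length $4r$, the points within $h$ of $r\Z$ have measure $8h$. Hence
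\begin{equation}\label{eq:energy}
\|f-g_x\|^2\le\|f\|_{B(x,2r)}^2\le v^2(8h)^t(4r)^{d-t}\le8^dv^2\theta r^d .
\end{equation}
By Lemma~\ref{lem:two}, $\P_f(|\hat f(x)|\le v/2)\ge1/2$ for every $x$. The pointwise risk is thus at least $v^2/8$ on $\{f=v\}$. This set has measure at least $(\lfloor1/r\rfloor h)^t\ge2^{-d}\theta$.
\end{proof}

\begin{lemma}[Choice of the stripes]\label{lem:tune}
Suppose that, for some $t$, $\psi$ and $0<c_0\le1$, the class $\cG$ contains every $f$ in \eqref{eq:stripes} with $v\le c_0h^\beta$. Let $\Lambda\ge1$ and $1/n\le\eta\le1/16$, and put
\[
r_*=\big(\eps\,\Lambda^{2+4\beta/t}a_\eta^{-2\beta/t}\big)^{1/(2\beta+d)}.
\]
If $r_*$ is below a small constant, every $(\Lambda,\eta)$-adaptive estimator has maximal risk $\gtrsim a_\eta\eps r_*^{-d}$ on $\cG$. Condition \eqref{eq:adaptive} is used only for the corresponding functions $g_x$, at the point $x$ and a radius on which $g_x$ vanishes.
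\end{lemma}

\begin{proof}
For $r\in\cR$, put $v=C_1\Lambda(\eps r^{-d})^{1/2}$, where $C_1\ge\sigma$ is large enough that $v\ge2\Lambda\tau_r(x)$ for all $x$. Put $\theta=a_\eta/(8^dC_1^2\Lambda^2)$ and $h=r\theta^{1/t}$. Then \eqref{eq:budget} holds with equality, and $h\le r/4$ because $a_\eta\le\sigma^2/2$. Moreover,
\[
vh^{-\beta}\asymp\Lambda^{1+2\beta/t}a_\eta^{-\beta/t}\eps^{1/2}r^{-\beta-d/2}=(r_*/r)^{\beta+d/2}.
\]
Choose a dyadic $r\in[C_2r_*,2C_2r_*]$, with $C_2$ so large that $v\le c_0h^\beta$. This radius belongs to $\cR$, since $r_*$ is small and $r_*\gtrsim\eps^{1/(2\beta+d)}$. In particular $v\le1$. As $g_x=0$ on $B(x,r)$, Lemma~\ref{lem:stripes} applies and gives risk $\gtrsim v^2\theta\asymp a_\eta\eps r_*^{-d}$.
\end{proof}

\subsection{Bounds on the hidden detail}

Apply Lemma~\ref{lem:cover} with $\nu=Ca_1\eps r^{-d}\mu$, where $C$ is such that $\nu(B(x,r))\ge a_1\eps$ for all $x$. It shows that each radius contributes $O(\eps r^{-d})$ to $\|H_{a_1,\lambda}f\|^2$. Summing a geometric series gives
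\begin{equation}\label{eq:scales}
\text{all hiding radii are at least }r_0\quad\Longrightarrow\quad\|H_{a_1,\lambda}f\|^2\lesssim\eps r_0^{-d}.
\end{equation}

To exclude small hiding radii we use the following observation. Let $S\subset B(x,r)$ have positive mass, and let $T$ be a polynomial with $T(x)=f(x)$. Suppose that $Q=T-\Pi_{x,r}f$ satisfies $\mu(S)Q(x)^2\le K_0^2\|Q\|_S^2$. Since $|Q(x)|=D_r(x)$, the triangle inequality in $L^2(S,\mu)$ yields
\begin{equation}\label{eq:thick}
\sup_S|f-T|\le\frac{D_r(x)}{2K_0}\quad\Longrightarrow\quad E_r(x)\ge\frac{\mu(S)D_r(x)^2}{4K_0^2}.
\end{equation}
For polynomials of bounded degree, $K_0$ can be taken constant if $S$ is a box containing $x$, or a cube whose distance from $x$ is at most a constant times its side. This follows by an affine change of variables and the equivalence of norms.

\begin{lemma}[Hidden detail of H\"older functions]\label{lem:holder}
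Let $1\le t\le d$. Suppose $f$ depends on the first $t$ coordinates and has $\beta$-H\"older norm bounded by a constant. For $\lambda$ above a constant,
\[
\|H_{a_1,\lambda}f\|^2\lesssim\eps\,\big(\eps\lambda^{2+4\beta/t}\big)^{-d/(2\beta+d)} .
\]
\end{lemma}

\begin{proof}
Let $r$ be hiding at $x$, and write $\delta=D_r(x)$. Put $s=r/(2\sqrt d)$ and $h=\min\{s,c\delta^{1/\beta}\}$. There is a box $S\subset B(x,r)$ with a vertex at $x$, with side $h$ in the first $t$ directions and side $s$ in the others. Let $T$ be the Taylor polynomial of $f$ at $x$. Then $\sup_S|f-T|\lesssim h^\beta$, so for small $c$, \eqref{eq:thick} gives
\[
\delta^2h^tr^{d-t}\lesssim E_r(x)\lesssim\eps .
\]
On the other hand, $\delta^2\gtrsim\lambda^2\eps r^{-d}$. For large $\lambda$ this excludes $h=s$. Thus $\delta^{2+t/\beta}r^{d-t}\lesssim\eps$. Substituting the lower bound on $\delta$ gives $r^{2\beta+d}\gtrsim\eps\lambda^{2+4\beta/t}$. Now apply \eqref{eq:scales}.
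\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
We first record two inclusions.

\emph{The class lies in a $\beta_*$-H\"older ball.} If every $\beta_i\ge1$, then $\beta_*=\min_i\beta_i$ and the claim follows from the chain rule. Otherwise the composition is H\"older with exponent $\prod_l\min\{\beta_l,1\}$. This product is at most every $\beta_i^*$, and equals $\beta_i^*$ for the first $i$ with $\beta_i<1$. It therefore equals $\beta_*$.

\emph{The class contains stripes.} Choose $i$ with $\beta_i^*=\beta_*$, and put $\omega=\prod_{l>i}\min\{\beta_l,1\}$. Take all domains to be unit cubes. Let the first component of $g_l(u)$ be
\[
u_1\quad(l<i),\qquad v^{1/\omega}\chi\big(\dist(u_1,r\Z)/h\big)\quad(l=i),\qquad u_1^{\min\{\beta_l,1\}}\quad(l>i),
\]
and let the other components vanish. For $l\ne i$ the H\"older norm is at most $2$. For $l=i$ it is at most $Cv^{1/\omega}h^{-\beta_i}$. The composition is the function $f$ in \eqref{eq:stripes} with $t=1$ and $\psi=\chi^\omega$, and it belongs to $\Gc$ whenever $v\le c_0h^{\beta_*}$.

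Both lower bounds now follow from Lemma~\ref{lem:tune} with $t=1$ and $\beta=\beta_*$, since $a_{1/n}\asymp1$ and $a_{1/16}\asymp1/\log n$. For the upper bound, Corollary~\ref{cor:main}, \eqref{eq:sh} and Lemma~\ref{lem:holder} with $t=d$ give
\[
R_n(\Gc;\Lambda)\lesssim\phi_n\log^4n+\eps^{2\beta_*/(2\beta_*+d)} .
\]
The first term is smaller than the second by a power of $n$, because $t_i<d$ and $\beta_i^*\ge\beta_*$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
\emph{Upper bound.} Take $m=\lceil\alpha\rceil-1$ and the single radius $r=(2^{-d}\eps)^{1/(2\alpha+d)}$, so that $J=1$. Then $r^\alpha\le\tau_r(x)\lesssim\eps^{\alpha/(2\alpha+d)}$. Every $g\in\cC^\alpha(x)$ has $b_r(g,x)\le r^\alpha$. Hence the corrected estimator with a constant parameter $\Lambda'\ge\Lambda_0$ satisfies \eqref{eq:alpha} with $\eta=1/n$ for all $\Lambda\ge C\Lambda'$.

By \eqref{eq:scales}, $\|H_{a_1,\Lambda'/16}f\|^2\lesssim\eps r^{-d}\asymp\eps^{2\alpha/(2\alpha+d)}$ for every $f\in\Gc$. If $\alpha\le\beta_*$, then $b_r(f,x)\lesssim r^\alpha$, so $D_r(x)\lesssim\tau_r(x)$ by \eqref{eq:bias}. The hidden detail then vanishes once $\Lambda'$ is large. Apply Theorem~\ref{thm:upper}. The term $n^{-2}$ is absorbed, because $\Gc$ contains the constants in $[0,1]$ and so has minimax risk $\gtrsim1/n$.

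\emph{Lower bound.} Only $\alpha>\beta_*$ needs an argument. Use the stripes from the preceding proof, with
\[
v=2\Lambda\eps^{\alpha/(2\alpha+d)},\qquad r=v^{1/\alpha},\qquad
\theta=\min\big\{\tfrac14,\ 8^{-d}a_\eta(2\Lambda)^{-2-d/\alpha}\big\},\qquad h=\theta r .
\]
Then \eqref{eq:budget} holds. In both regimes of the theorem, $\Lambda$ and $1/\theta$ are $n^{o(1)}$. Hence $v\to0$ and $vh^{-\beta_*}=\theta^{-\beta_*}v^{1-\beta_*/\alpha}\to0$, so $f\in\Gc$ for large $n$. The function $g_x$ vanishes on $B(x,r)$ and is bounded by $r^\alpha$, so $g_x\in\cC^\alpha(x)$. By \eqref{eq:alpha} and Lemma~\ref{lem:stripes}, the risk at $f$ is $\gtrsim v^2\theta$. This gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Note that $\rho_n(\Lambda)=\eps(\eps\Lambda^{2+4\beta/t})^{-d/(2\beta+d)}$.

(i) The upper bound follows from Corollary~\ref{cor:main} and Lemma~\ref{lem:holder}. The first term of the lower bound is the unconstrained rate. For the second, take $\eta=1/n$ in Lemma~\ref{lem:tune}, so that $\rho_n(\Lambda)\asymp\eps r_*^{-d}$. If $r_*$ is small, the lemma applies by \eqref{eq:member}. Otherwise $\rho_n(\Lambda)\lesssim\eps$, which the first term dominates.

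(ii) Put $\Lambda=n^\xi$ and $\eta=1/16$. The inequality $\xi<\xi_*$ says precisely that $\rho_n(\Lambda)$ exceeds $n^{-2\beta/(2\beta+t)}$ by a positive power of $n$. In particular $r_*\to0$. Suppose the conclusion fails for a given large $n$. By \eqref{eq:member}, the estimator then meets all the conditions used in Lemma~\ref{lem:tune}. Its maximal risk on $\cC_t^\beta$ is therefore at least $\rho_n(\Lambda)$ divided by a power of $\log n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We first realise stripes by the sawtooth construction of \citet{telgarsky2016}. Let $T(u)=2u_+-4(u-\frac12)_+$ and $\psi(u)=2(1-u)_+-2(\frac12-u)_+$. Then $\psi$ is a profile. For $r=2^{-j}$ and $u\in[0,1]$,
\[
\dist(u,r\Z)/h=\frac r{2h}\,T^{\circ(j+1)}(u).
\]
By repeating units, each of $T$, $\psi$ and $u\mapsto2u_+$ is computed by one layer of at most six units with parameters in $[-1,1]$. If $h$ is a power of two, the function $f$ in \eqref{eq:stripes} with $t=1$ thus needs $\log_2(1/h)+1$ layers, with $v$ placed in the output weights. Identity layers pad the depth. So $f\in\cN_n$ whenever $r$ and $h$ are powers of two and $h\ge n^{-3}$.

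(i) Let $r$ be the smallest dyadic radius with $2\Lambda\sup_x\tau_r(x)\le1$. Then $r^d\asymp\Lambda^2\eps$, so $r\in\cR$. Take $v=1$ and $\eta=1/n$, and let $\theta\le1/4$ be the largest power of two satisfying \eqref{eq:budget}. Then $\theta\asymp\Lambda^{-2}$ and $h=\theta r\ge n^{-3}$. Lemma~\ref{lem:stripes} gives the lower bound.

For the upper bound, every $f$ bounded by $1$ has $D_r\le1+\sqrt\kappa$. Hence a hiding radius for $(a_1,\Lambda/16)$ satisfies $r^d\gtrsim\Lambda^2\eps$. By \eqref{eq:scales} and Corollary~\ref{cor:main}, $R_n(\cN_n;\Lambda)\lesssim(\log n)^4/n+\Lambda^{-2}\lesssim\Lambda^{-2}$.

(ii) Let $r$ be dyadic and within a factor two of $c_1(\log n)^{-s/d}$. Take $v=r^\alpha$ and $\eta=1/16$, and let $\theta$ be the largest power of two satisfying \eqref{eq:budget}. For large $n$ we have $\theta\le1/4$ and $h\ge n^{-3}$, and $g_x\in\cC^\alpha(x)$ for every $x$. If $\P_{g_x}(|\hat f(x)|>v/2)\le1/16$ for all $x$, Lemma~\ref{lem:stripes} gives risk $\gtrsim1/(nr^d)$ at $f\in\cN_n$. For small $c_1$ this exceeds $(\log n)^s/n$, a contradiction.
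\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intrinsic}]
Here $\tau_r(x)^2\asymp\eps r^{-d^*}$. For $f\in\mathcal S^\beta$ we have $b_r(f,x)\lesssim r^\beta$, so $b_r(f,x)\le\tau_r(x)$ at some $r\in\cR$ of order $\eps^{1/(2\beta+d^*)}$. The pointwise guarantee of $\hat f_{\mathrm{cor}}$ and its boundedness give the upper bound.

For the lower bound we randomise the stripes. Let $r\in\cR$, $v=2\Lambda\sup_x\tau_r(x)$ and $h=\theta r$, with $\theta\le1/4$. Let $U$ be uniform on the unit sphere and $V$ independent and uniform on $[0,r]$. Put
\[
f(y)=v\,\chi\big(\dist(U^\top y-V,r\Z)/h\big).
\]
Fix $x\in M$. The event $\mathcal B_x=\{\dist(U^\top x-V,r\Z)\le h/2\}$ has probability $\theta$, is independent of $U$, and implies $f(x)=v$.

On $\mathcal B_x$, the inequality $f(y)>0$ forces $\dist(U^\top(y-x),r\Z)\le2h$. If $\sqrt\theta\,r\le\|y-x\|\le r$, this places $U^\top(y-x)/\|y-x\|$ in one of three intervals of length at most $4\sqrt\theta$. That variable has the law of $U_1$, which has no atoms since $d\ge2$. The probability is therefore at most some $\omega(\theta)$, depending only on $\theta$ and $d$, with $\omega(\theta)\to0$ as $\theta\to0$. Treating the ball $B(x,\sqrt\theta\,r)$ separately, we get
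\[
\E\big[\|f\|_{B(x,r)}^2\mid\mathcal B_x\big]\lesssim v^2r^{d^*}\{\theta^{d^*/2}+\omega(\theta)\}\lesssim\eps\{\theta^{d^*/2}+\omega(\theta)\}.
\]
Fix $\theta$, independently of $r$ and $n$, so that this is at most $\sigma^2\eps/4$. By Markov's inequality, with probability at least $\theta/2$ over $(U,V)$, we have both $f(x)=v$ and $\|f\|_{B(x,r)}^2\le a_{1/n}\eps$.

Choose $r\in\cR$ of order $\eps^{1/(2\beta+d^*)}$, with a constant so large that $v\le c_0(\theta r)^\beta$. Then $f\in\mathcal S^\beta$ for every $(U,V)$. On the event just described, Lemma~\ref{lem:two} with $g=f\mathbf 1_{B(x,r)^c}$ shows that every $(\Lambda,1/n)$-adaptive estimator has risk at least $v^2/8$ at $x$. By Fubini's theorem, its integrated risk averaged over $(U,V)$ is at least $\theta v^2/16\asymp\eps^{2\beta/(2\beta+d^*)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edges}]
\emph{Upper bounds.} Let $r$ be hiding at $x$ for $(a_1,\Lambda/16)$, and write $\delta=D_r(x)$. Let $\Omega_x$ be the one of $\Omega$ and $\Omega^c$ that contains $x$, and let $T$ be the Taylor polynomial at $x$ of the corresponding smooth piece. Suppose that $s\le\min\{r,c'\delta^{1/\beta}\}$ and that $B(x,s)\cap\Omega_x$ contains a cube of side $cs$. If $c'$ is small given $c$, then \eqref{eq:thick} gives
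\begin{equation}\label{eq:edge}
\delta^2s^d\lesssim\eps .
\end{equation}
For $\Lambda\ge\Lambda_1$, this cannot hold with $s=r$.

For $\cE_1$, such a cube exists for every $s\le1$. Indeed, $\varphi$ is Lipschitz with a constant $L$ depending only on $d$. If $x\in\Omega$, then within the unit cube $\Omega$ contains both the cone $\{y_d\le x_d-L\|y'-x'\|\}$ and the slab $\{y_d\le1/4\}$. The cone supplies the cube when $x_d\ge1/8$, and the slab does otherwise. The case $x\notin\Omega$ is symmetric. Taking $s=\min\{r,c'\delta^{1/\beta}\}$ in \eqref{eq:edge} gives $\delta^2\lesssim\eps^{2\beta/(2\beta+d)}$.

For $\cE_2$, let $\zeta(x)$ be the distance from $x$ to the two graphs. It is positive almost everywhere, and $B(x,s)\subset\Omega_x$ for $s<\zeta(x)$. Take $s=\min\{r,c'\delta^{1/\beta},\zeta(x)/2\}$. Since also $\delta\lesssim1$, \eqref{eq:edge} gives
\[
\delta^2\lesssim\eps^{2\beta/(2\beta+d)}+\min\{1,\eps\zeta(x)^{-d}\}.
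\]
The graphs are Lipschitz, so $\mu(\zeta\le u)\lesssim u$. As $d\ge2$, the last term has integral $O(\eps^{1/d})$.

Both classes contain $\cC_d^\beta$, so $\eps^{2\beta/(2\beta+d)}\lesssim R_{\lfloor n/2\rfloor}(\cE_i)\log n$. Corollary~\ref{cor:main} gives the upper bounds.

\emph{Lower bound.} Only the term $\eps^{1/d}$ for $\cE_2$ needs proof. Put $a=\sigma^2/2$. Choose $r\in\cR$ of order $\eps^{1/d}$ such that $\max\{2\Lambda,\sqrt{\kappa a}\}\,\tau_r(x)<1/2$ for all $x$. Let
\[
f=\mathbf 1\{|y_d-1/2|\le h\}\in\cE_2,\qquad 2h(2r)^{d-1}=a\eps .
\]
Then $E_r(x)\le\|f\|_{B(x,r)}^2\le a\eps$, and \eqref{eq:sup} gives $|(\Pi_{x,r}f)(x)|\le\sqrt{\kappa a}\,\tau_r(x)<1/2$. Hence $H_{a,2\Lambda}f\ge1/2$ on $\{f=1\}$, a set of measure $2h\asymp\eps^{1/d}$. Apply Corollary~\ref{cor:main}.
\end{proof}

\section{Proofs for Section~\ref{sec:average}}

\begin{proof}[Proof of Theorem~\ref{thm:average}(i)]
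Use the stripes from the proof of Theorem~\ref{thm:comp}, with $r\in\cR$, $h=\theta r$, and $v$ defined by equality in \eqref{eq:budget} for $\eta=1/n$. Then $v^2\theta\asymp\tau_r(x)^2$.

Every $x_1\in[0,1]$ is within $r/2$ of a point of $r\Z\cap[0,1]$. Hence $B(x,r)\cap\{f=v\}$ contains a box with one side $h/2$ and the others $r/(2\sqrt d)$. The set $\{f=v\}$ thus occupies a fraction at least $c_1\theta$ of every ball $B(x,r)$.

Since $p>2$, we can fix $\theta\le1/4$, independently of $r$ and $n$, so that
\[
\big(2\Lambda\tau_r(x)/v\big)^p\le C\theta^{p/2}\le c_1\theta/2 .
\]
Then choose $r\asymp\eps^{1/(2\beta_*+d)}$ so that $v\le c_0h^{\beta_*}$, and hence $f\in\Gc$.

Fix $x$ and let $g=f\mathbf 1_{B(x,2r)^c}$. By \eqref{eq:energy}, Lemma~\ref{lem:two} applies to $f$ and $g$. So, with $\P_f$-probability at least $1/2$, the average of $|\hat f|^p$ over $B(x,r)$ is at most $(\Lambda\tau_r(x))^p$. On that event, Markov's inequality shows that $|\hat f|>v/2$ on a fraction at most $c_1\theta/2$ of the ball. Therefore
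\[
\E_f\|\hat f-f\|_{B(x,r)}^2\ge\frac{c_1\theta v^2}{16}\,\mu(B(x,r))\gtrsim\eps .
\]
Integrate in $x$. By Fubini's theorem, the left-hand side integrates to at most $(2r)^d\,\E_f\|\hat f-f\|^2$. The risk is thus $\gtrsim\eps r^{-d}\asymp\eps^{2\beta_*/(2\beta_*+d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}(ii)]
By scaling, all cubes satisfy \eqref{eq:sup} with a common constant. After enlarging $C_0$, Lemma~\ref{lem:conc} applies to them. There are at most $2n$ dyadic cubes $Q$ with $n\mu(Q)\ge C_0\log n$, and we work on the event, of probability at least $1-2n^{-2}$, that its conclusions hold for all of them.

Start with the current fit $h=\tilde f$, and visit these cubes in order of decreasing size. On $Q$, replace $h$ by $\hat P_Q$ if
\[
\RSS_Q(h)>\RSS_Q(\hat P_Q)+8C_0\log n .
\]
Let $\hat f$ be the final fit, clipped to $[-F,F]$. When $Q$ is visited, the restriction of $h$ to $Q$ is either $\tilde f$ or a single polynomial. With $P^*$ and $E$ as in Lemma~\ref{lem:conc}, we have $\|P-f\|_Q^2=E+\|P-P^*\|_Q^2$ for every $P\in\cP_m$. In particular, $\|\hat P_Q-f\|_Q^2\le E+C_0\eps$.

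\emph{Case 1: $h=\tilde f$ on $Q$.} If a replacement occurs, \eqref{eq:loss} gives
\[
3\|e\|_Q^2\ge E+12C_0\eps\ge\|\hat P_Q-f\|_Q^2 ,
\]
so the squared error on $Q$ at most triples. If none occurs, \eqref{eq:loss} gives $\|e\|_Q^2\le3E+36C_0\eps$.

\emph{Case 2: $h=P$ on $Q$.} If a replacement occurs, \eqref{eq:pyth} and \eqref{eq:gram} give $\|P-\hat P_Q\|_Q^2>4C_0\eps$. By \eqref{eq:ls}, $\|P-P^*\|_Q>\|\hat P_Q-P^*\|_Q$, so the error decreases. If none occurs, then $\|P-\hat P_Q\|_Q^2\le32C_0\eps$, and so $\|P-f\|_Q^2\le E+45C_0\eps$.

The cubes on which $\tilde f$ is first replaced are disjoint, and later replacements inside them only reduce the error. Hence $\|\hat f-f\|^2\le3\|e\|^2$. The exceptional event contributes at most $8\kappa n^{-2}$ to the risk, which proves the risk bound. The same argument, started just after the visit to $Q$, gives
\begin{equation}\label{eq:cube}
\|\hat f-f\|_Q^2\le3(3E+45C_0\eps).
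\end{equation}

Finally, suppose $b_{2r}(f,x)\le\tau_r(x)$. Cover $B(x,r)$ by a bounded number of dyadic cubes that meet it and have a common side in $(r/(2\sqrt d),r/\sqrt d]$. They lie in $B(x,2r)$, so each has $E\le\mu(Q)\tau_r(x)^2\lesssim\eps$. If these cubes were visited, \eqref{eq:cube} gives
\[
\|\hat f-f\|_{B(x,r)}^2\lesssim\eps=\mu(B(x,r))\,\tau_r(x)^2 .
\]
Otherwise $\tau_r(x)\gtrsim1$, and the same bound follows from $|\hat f-f|\le2F$. Since $2n^{-2}\le1/n$, the estimator is $\Lambda_1$-adaptive in $L^2$.
\end{proof}

\end{document}
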